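# Contraction Methods with a Linearly Growing Profit for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the general framework of He and Xu, each iteration reduces the squared distance to every solution of a monotone variational inequality by a computable amount $q_k$. We show that this amount can be multiplied by a factor that grows linearly with $k$. We assume that one condition of the framework, originally imposed at solutions, holds in a global form; the three examples of He and Xu can all be put in this form. The new method makes one prediction and one correction per iteration, at an auxiliary point. Its main sequence is Fejér monotone and gains at least $\frac14(1+ck/720)q_k$ in iteration $k$, where $c$ is the constant in the original contraction inequality. It follows that $\sum_k kq_k<\infty$ and that the best of the first $N$ residuals is $o(1/N)$. Among deterministic methods that see the problem only through predictions, the dimension-free factor obtained without relaxation is optimal on average, up to an absolute constant.

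**Key words:** *variational inequality, monotone, contraction method, Fejér monotonicity, acceleration*

**Mathematics Subject Classification:** *90C25, 90C33, 47H05*

## 1 Introduction

Consider a nonempty closed convex set $\Omega\subset\Re^n$ and a continuous monotone mapping $F:\Omega\to\Re^n$. We study the problem of finding $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge0,\qquad\forall u\in\Omega. \tag{1.1}$$

Its solution set $\Omega^*$ is assumed to be nonempty.

He and Xu [8] organized projection and contraction methods for (1.1) into one framework; see also [7]. At a point $u^k$, a *prediction* supplies a test vector $\tilde u^k$ and two directions. A *correction* then moves along a convex combination of these directions to a point $v^k$. Their main result [8, Theorem 4.1 and (4.18)] is

$$\|v^k-u^*\|^2\le\|u^k-u^*\|^2-q_k,\qquad q_k\ge c\|u^k-\tilde u^k\|^2,\qquad\forall u^*\in\Omega^*. \tag{1.2}$$

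Here the *profit* $q_k$ is computable, and $c>0$ is a constant. With $u^{k+1}=v^k$, the iterates are Fejér monotone and $\sum_kq_k<\infty$. The best of the first $N$ residuals $\|u^k-\tilde u^k\|$ is therefore $O(N^{-1/2})$.

Faster rates have since been obtained in several ways. Cai, Gu and He [4] proved an ergodic $O(1/N)$ rate for the gap function. Halpern's anchoring [6] gives an $O(1/N)$ residual when exact resolvents or nonexpansive mappings are available [10, 12], and this order is optimal [16]. Particular extragradient schemes reach the same order for Lipschitz mappings [5, 11, 21], also with a moving anchor [1]. Momentum schemes reach $o(1/N)$ [3, 18], and [3] contains a weighted summability estimate for the residuals of a nonexpansive mapping.

A general prediction is closer to a proximal step with a fixed relative error, as in the hybrid proximal extragradient method [14, 19]. For such steps, Alves, Monteiro and Svaiter [2] obtained the complexity $O(\varepsilon^{-1}\log\varepsilon^{-1})$ by regularizing the operator. Jiang and Yoon [9] obtain an $O(1/N)$ residual under a different criterion, in which the error is measured against the distance to an extrapolated point. The inexact Halpern method of [20] uses weighted summable tolerances. These results bound a gap or a residual. To our knowledge, none of them strengthens the stepwise inequality (1.2).

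The aim of this paper is to strengthen that inequality itself. We require condition (3.2c) of [8] in a global form, and place no other restriction on how predictions are produced. With one prediction and one correction at an auxiliary point $u^k$, we generate $x^{k+1}$ such that

$$\|x^{k+1}-u^*\|^2\le\|x^k-u^*\|^2-\frac14\Big(1+\frac{ck}{720}\Big)q_k,\qquad\forall u^*\in\Omega^*,\ \forall k\ge0. \tag{1.3}$$

The profit $q_k$ is the same quantity as in (1.2). Thus the method remains a contraction method, while its guaranteed gain exceeds the profit by an unbounded factor. In the early iterations the guarantee is weaker than (1.2), by a factor of at most four. The numerical constants have not been optimized.

Anchoring comes from [6], and moving anchors appear in [1]. Comparing an algorithm with an exact anchored proximal sequence is the merging path idea of Yoon and Ryu [22]. The new ingredient is a computable reserve of profit. It determines how far the anchor moves, and it also absorbs the effect of that movement on the comparison sequence.

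Section 2 collects the tools, and Section 3 describes the framework. The method and the proof of (1.3) are in Section 4. Section 5 proves the lower bound and shows that the original conditions alone allow no such improvement. Section 6 checks our assumption for the examples of [8], and Section 7 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $P_\Omega$ is the projection onto $\Omega$.

## 2 Preliminaries

The projection satisfies, for all $y\in\Re^n$ and $z\in\Omega$,

$$(y-P_\Omega(y))^T(z-P_\Omega(y))\le0 \tag{2.1}$$

and

$$\|P_\Omega(y)-z\|^2\le\|y-z\|^2-\|y-P_\Omega(y)\|^2. \tag{2.2}$$

The function $e(u)=u-P_\Omega[u-F(u)]$ is continuous on $\Omega$, and its zeros are the solutions of (1.1).

Let $\mathcal G$ be the graph of the sum of $F$ and the normal cone operator of $\Omega$:

$$\mathcal G=\{(z,w)\in\Omega\times\Re^n\mid (y-z)^Tw\le(y-z)^TF(z),\ \forall y\in\Omega\}. \tag{2.3}$$

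**Lemma 2.1.** *Any two pairs $(z,w),(z',w')\in\mathcal G$ satisfy $(z-z')^T(w-w')\ge0$. For every $y\in\Re^n$ and $\beta>0$, there is $(z,w)\in\mathcal G$ with $z+\beta w=y$.*

*Proof.* The set $\mathcal G$ is maximal monotone by [17, Theorem 3]. The second assertion is then Minty's theorem [13]. □

Pairs in $\mathcal G$ are needed only for the analysis. The method does not compute them.

## 3 The Framework

**Definition 3.1.** Fix constants $c_0,K,\tau>0$. A *prediction* at $u\in\Omega$ consists of $\tilde u\in\Omega$, $d_1,d_2\in\Re^n$ and $\varphi\in\Re$ such that

$$\|u-\tilde u\|\ge c_0\min\{\|e(u)\|,\|e(\tilde u)\|\},\qquad u=\tilde u\iff u\in\Omega^*, \tag{3.1}$$

and

$$\tilde u=P_\Omega[\tilde u-(d_2-d_1)], \tag{3.2a}$$

$$\|d_1\|\le K\|u-\tilde u\|, \tag{3.2b}$$

$$(\tilde u-z)^T(d_2-F(z))\ge\varphi-(u-\tilde u)^Td_1,\qquad\forall z\in\Omega, \tag{3.2c}$$

$$\varphi\ge\tau\|u-\tilde u\|^2. \tag{3.2d}$$

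The difference from [8] lies in (3.2c). The condition used there is

$$(\tilde u-u^*)^Td_2\ge\varphi-(u-\tilde u)^Td_1,\qquad\forall u^*\in\Omega^*, \tag{3.3}$$

which follows from (3.2c) and (1.1).

For $t\in[0,1]$ and $\alpha>0$, the correction and its profit are

$$v=P_\Omega[u-\alpha d],\qquad d=(1-t)d_1+td_2,\qquad q=2\alpha\varphi-\alpha^2\|d_1\|^2. \tag{3.4}$$

The next lemma follows the proof of [8, Theorem 4.1], with the solution replaced by an arbitrary point. Estimates of this type also underlie the ergodic analysis in [4].

**Lemma 3.2.** *Under conditions* (3.2), *we have*

$$\|v-z\|^2\le\|u-z\|^2-q-2\alpha(\tilde u-z)^Tw,\qquad\forall(z,w)\in\mathcal G. \tag{3.5}$$

*Proof.* Inequality (2.2) gives

$$\|v-z\|^2\le\|u-z\|^2-\|u-v\|^2-2\alpha(v-z)^Td. \tag{3.6}$$

By (3.2a) and (2.1), $(y-\tilde u)^T(d_2-d_1)\ge0$ for all $y\in\Omega$. Taking $y=v$ and $y=z$, we get

$$(v-\tilde u)^Td\ge(v-\tilde u)^Td_1,\qquad(\tilde u-z)^Td\ge(\tilde u-z)^Td_2.$$

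Add these inequalities and use (3.2c) and (2.3). This yields

$$(v-z)^Td\ge\varphi-(u-v)^Td_1+(\tilde u-z)^Tw.$$

Substitute this in (3.6) and use $2\alpha(u-v)^Td_1-\|u-v\|^2\le\alpha^2\|d_1\|^2$. □

Suppose that $r:=\|u-\tilde u\|>0$. Condition (3.2c) with $z=\tilde u$ gives $(u-\tilde u)^Td_1\ge\varphi>0$, so $d_1\ne0$. We fix $\gamma\in(0,2)$ and use the step size of [8], together with two constants:

$$\alpha=\frac{\gamma\varphi}{\|d_1\|^2},\qquad\sigma=(2-\gamma)\tau,\qquad c=\gamma(2-\gamma)\frac{\tau^2}{K^2}. \tag{3.7}$$

**Lemma 3.3.** *With the step size* (3.7), *we have*

$$q\ge\sigma\alpha r^2,\qquad c\le\sigma\alpha\le1,\qquad\|v-\tilde u\|\le r. \tag{3.8}$$

*Proof.* Since $q=(2-\gamma)\alpha\varphi$, the first inequality follows from (3.2d). Conditions (3.2b) and (3.2d) give $\alpha\ge\gamma\tau/K^2$, that is, $\sigma\alpha\ge c$. Finally, (3.5) with $(z,w)=(\tilde u,F(\tilde u))$ gives

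$$\|v-\tilde u\|^2\le r^2-q\le(1-\sigma\alpha)r^2,$$

which proves the other two inequalities. □

## 4 A Contraction Method Based on the Framework

The method keeps a main iterate $x^k$, a prediction point $u^k$ and a number $B_k$, called the *reserve*. The reserve certifies how much closer $u^k$ is to the solutions than $x^k$:

$$\|u^k-u^*\|^2\le\|x^k-u^*\|^2-B_k,\qquad\forall u^*\in\Omega^*. \tag{4.1}$$

**The Method.** Take $x^0=u^0\in\Omega$ and $B_0=0$. For $k=0,1,\dots$, do the following.

1. Make a prediction at $u^k$, and stop if $\tilde u^k=u^k$. Otherwise compute $\alpha_k$, $v^k$ and $q_k$ from (3.4) and (3.7), with any $t=t_k\in[0,1]$.

2. Put $\lambda_0=3\alpha_0$, and $\lambda_k=\max\{3\alpha_k,\ \lambda_{k-1}+\alpha_{k-1}/6\}$ for $k\ge1$. Set

$$u^{k+1}=\frac{\lambda_kv^k+\alpha_kx^k}{\lambda_k+\alpha_k},\qquad \hat B_k=\frac{\lambda_k(B_k+q_k)}{\lambda_k+\alpha_k}+\frac{\alpha_k}{\lambda_k}\|x^k-u^{k+1}\|^2. \tag{4.2}$$

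3. Put $\omega_k=\frac14(1+\sigma\lambda_k/120)$. Let $h_k\in(0,1)$ solve the scalar quadratic equation

$$h\hat B_k+h(1-h)\|x^k-u^{k+1}\|^2=\omega_kq_k, \tag{4.3}$$

and set

$$x^{k+1}=x^k+h_k(u^{k+1}-x^k),\qquad B_{k+1}=\hat B_k-\omega_kq_k. \tag{4.4}$$

Steps 2 and 3 need no projection and no evaluation of $F$. The only constant of the framework that they use is $\tau$. The main task is to prove that the reserve always covers the amount $\omega_kq_k$.

In the next three lemmas we drop the index $k$ and mark the index $k+1$ by a plus sign. We write

$$a=\frac\alpha\lambda\le\frac13,\qquad X=\|x-u^+\|,\qquad\lambda'=\lambda+\frac\alpha6.$$

Then (4.2) gives

$$u^+-v=a(x-u^+),\qquad\|x-v\|=(1+a)X,\qquad\hat B=\frac{B+q}{1+a}+aX^2. \tag{4.5}$$

**Lemma 4.1.** *Suppose that* (4.1) *holds and that $\hat B>\omega q$. Then* (4.3) *has exactly one root in $(0,1)$. For all $u^*\in\Omega^*$,*

$$\|x^+-u^*\|^2\le\|x-u^*\|^2-\omega q,\qquad\|u^+-u^*\|^2\le\|x^+-u^*\|^2-B^+. \tag{4.6}$$

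*Moreover,*

$$\|x^+-x\|\le\sqrt{\hat B}-\sqrt{B^+}. \tag{4.7}$$

*Proof.* The left side of (4.3) is concave in $h$. It equals $0<\omega q$ at $h=0$ and $\hat B>\omega q$ at $h=1$. This gives the unique root.

Let $E=\|x-u^*\|^2-\|u^+-u^*\|^2$. By (4.5),

$$\|u^+-u^*\|^2=\frac{\|v-u^*\|^2+a\|x-u^*\|^2}{1+a}-aX^2.$$

Since $(u^*,0)\in\mathcal G$, inequalities (3.5) and (4.1) show that $E\ge\hat B$. From (4.4) we have

$$\|x-u^*\|^2-\|x^+-u^*\|^2=hE+h(1-h)X^2,$$

$$\|x^+-u^*\|^2-\|u^+-u^*\|^2=(1-h)(E-hX^2).$$

Equation (4.3) gives $B^+=(1-h)(\hat B-hX^2)$, so (4.6) follows. Finally, by the Cauchy–Schwarz inequality,

$$\hat B=\frac{B^+}{1-h}+\frac{(hX)^2}{h}\ge\big(\sqrt{B^+}+hX\big)^2.$$

Since $hX=\|x^+-x\|$, this is (4.7). □

To bound the reserve from below, we define, for $\ell>0$ and $(z,w)\in\mathcal G$,

$$\Phi_\ell(x,u;z,w)=s_\ell\|u-z\|^2+\frac{\mu_\ell}4\|\ell w+z-x\|^2,\qquad s_\ell=\frac{\sigma\ell}{120},\quad\mu_\ell=\frac{s_\ell}{1+s_\ell}. \tag{4.8}$$

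Note that $\omega=(1+s_\lambda)/4$. The following two lemmas treat the two cases in the definition of $\lambda_k$.

**Lemma 4.2.** *If $B\ge0$ and $\lambda=3\alpha$, then there is $(z^+,w^+)\in\mathcal G$ such that*

$$\hat B\ge\Phi_{\lambda'}(x,u^+;z^+,w^+)+\tfrac32\omega q. \tag{4.9}$$

*Proof.* Here $a=1/3$ and $\lambda'=19\alpha/6$. By Lemma 2.1, choose $(z^+,w^+)\in\mathcal G$ with $z^++\alpha w^+=u$. Then

$$2\alpha(\tilde u-z^+)^Tw^+=\|u-z^+\|^2+\|\tilde u-z^+\|^2-r^2,$$

so (3.5) gives

$$\|v-z^+\|^2+\|\tilde u-z^+\|^2\le r^2. \tag{4.10}$$

Together with (4.5), this shows that $\|u^+-z^+\|\le r+X/3$. Next,

$$\lambda'w^++z^+-x=\tfrac{19}6(u-\tilde u)+\big[\tfrac{19}6(\tilde u-z^+)+(z^+-v)\big]+(v-x).$$

By (4.10), the bracket has norm at most $\frac{\sqrt{397}}6r\le\frac{20}6r$. The whole vector therefore has norm at most $\frac{13}2r+\frac43X$. Using $\mu_{\lambda'}\le s_{\lambda'}=19\sigma\alpha/720$ and (3.8), we get

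$$\begin{aligned}\Phi_{\lambda'}(x,u^+;z^+,w^+)&\le\frac{19\sigma\alpha}{720}\Big[\big(r+\tfrac13X\big)^2+\big(\tfrac{13}4r+\tfrac23X\big)^2\Big]\\&\le\frac{19\sigma\alpha}{720}\big(13r^2+7X^2\big)\le\frac{247}{720}q+\frac{133}{720}X^2.\end{aligned}$$

Also $s_\lambda=\sigma\alpha/40\le1/40$, so $\frac32\omega q\le\frac{123}{320}q$. On the other hand, $\hat B\ge\frac34q+\frac13X^2$. Since $\frac{247}{720}+\frac{123}{320}<\frac34$, inequality (4.9) holds. □

**Lemma 4.3.** *If $B\ge\Phi_\lambda(x,u;z,w)$ for some $(z,w)\in\mathcal G$, then* (4.9) *holds for some $(z^+,w^+)\in\mathcal G$.*

*Proof.* By Lemma 2.1, choose $(z^+,w^+)\in\mathcal G$ with

$$(1+a)z^++\alpha w^+=z+ax.$$

Write $s=s_\lambda$ and $\mu=\mu_\lambda$, and put

$$p=x-z^+,\qquad g=\lambda w^+-p,\qquad g_0=\lambda w+z-x,\qquad D=\|u^+-z^+\|^2.$$

Then $z-z^+=ag$ and $\alpha w^+=a(g+p)$.

We first estimate the two terms of $\Phi_\lambda(x,u;z,w)$. Since $g_0-g=\lambda(w-w^+)+(z-z^+)$, monotonicity gives $(g_0-g)^Tg\ge a\|g\|^2$. Hence

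$$(1+a)\|g\|\le\|g_0\|. \tag{4.11}$$

Next, $(1+a)(u^+-z^+)=v-z^++ap$. Applying (3.5) to $(z^+,w^+)$, we obtain

$$(1+a)^2D\le\|u-z^+\|^2-q-2a(\tilde u-z^+)^Tg+2a(v-\tilde u)^Tp+a^2\|p\|^2.$$

Because $u-z=u-z^+-ag$, we have $\|u-z^+\|^2\le\|u-z\|^2+2a(u-z^+)^Tg$. With $\|u-\tilde u\|=r$ and $\|v-\tilde u\|\le r$, it follows that

$$(1+a)^2D\le\|u-z\|^2-q+2ar(\|g\|+\|p\|)+a^2\|p\|^2. \tag{4.12}$$

The hypothesis, (4.11) and (4.12) give

$$B+q\ge(1+a)^2\Big(sD+\frac\mu4\|g\|^2\Big)+(1+s)q-2sar(\|g\|+\|p\|)-sa^2\|p\|^2. \tag{4.13}$$

We now bound the two negative terms. By (3.8), $120sar^2\le q$ and $sa\le1/120$. Therefore

$$\begin{aligned}2sar(\|g\|+\|p\|)&\le60(1+s)sar^2+\frac{a\mu}{60}(\|g\|+\|p\|)^2\\&\le\frac{1+s}2q+\frac{a\mu}{30}\big(\|g\|^2+\|p\|^2\big),\end{aligned}$$

and $sa^2=a\mu(a+sa)\le a\mu\big(\frac13+\frac1{120}\big)$. Insert these bounds in (4.13) and divide by $1+a\in[1,\frac43]$. By (4.5) and $\frac38(1+s)=\frac32\omega$,

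$$\hat B\ge(1+a)\Big(sD+\frac\mu4\|g\|^2\Big)+aX^2+\frac32\omega q-a\mu\Big(\frac1{30}\|g\|^2+\frac38\|p\|^2\Big). \tag{4.14}$$

It remains to pass from $\lambda$ to $\lambda'=(1+\eta)\lambda$, where $\eta=a/6\le1/18$. We have $s_{\lambda'}=(1+\eta)s$ and $\mu_{\lambda'}\le(1+\eta)\mu$. Moreover,

$$\|\lambda'w^+-p\|^2=\|(1+\eta)g+\eta p\|^2\le(1+2\eta)\big[(1+\eta)\|g\|^2+\eta\|p\|^2\big].$$

For $\eta\le1/18$ we have $(1+\eta)^2(1+2\eta)\le1+\frac92\eta$ and $(1+\eta)(1+2\eta)\le\frac65$. Thus

$$\Phi_{\lambda'}(x,u^+;z^+,w^+)\le\Big(1+\frac a6\Big)sD+\frac\mu4\Big[\Big(1+\frac{3a}4\Big)\|g\|^2+\frac a5\|p\|^2\Big]. \tag{4.15}$$

By (4.14) and (4.15), the left side of (4.9) minus its right side is at least

$$a\Big[\frac56sD+X^2+\Big(\frac1{16}-\frac1{30}\Big)\mu\|g\|^2-\frac{17}{40}\mu\|p\|^2\Big].$$

This is nonnegative, because $\mu\|p\|^2\le\mu(X+\sqrt D)^2\le X^2+sD$. □

We can now prove the main result.

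**Theorem 4.4.** *Let the predictions satisfy Definition* 3.1, *and let $\gamma\in(0,2)$ and $t_k\in[0,1]$. Then the method is well defined and* (4.1) *holds with $B_k\ge0$. In every iteration $k$ in which the method does not stop,*

$$\|x^{k+1}-u^*\|^2\le\|x^k-u^*\|^2-\omega_kq_k,\qquad\forall u^*\in\Omega^*, \tag{4.16}$$

*where*

$$\omega_k\ge\frac14\Big(1+\frac\sigma{720}\sum_{j<k}\alpha_j\Big)\ge\frac14\Big(1+\frac{ck}{720}\Big). \tag{4.17}$$

*Proof.* We show by induction that $x^k,u^k\in\Omega$, that (4.1) holds with $B_k\ge0$, and that for $k\ge1$

$$B_k\ge\Phi_{\lambda_{k-1}+\alpha_{k-1}/6}(x^k,u^k;z,w)\quad\text{for some }(z,w)\in\mathcal G. \tag{4.18}$$

The case $k=0$ is clear. Assume the claim for $k$ and drop the index. If $\lambda=3\alpha$, Lemma 4.2 applies. Otherwise $k\ge1$ and $\lambda_k=\lambda_{k-1}+\alpha_{k-1}/6$, so Lemma 4.3 applies by (4.18). In both cases,

$$\hat B\ge\hat\Phi+\tfrac32\omega q,\qquad\text{where }\hat\Phi=\Phi_{\lambda'}(x,u^+;z^+,w^+)\ge0.$$

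In particular, $\hat B>\omega q$. By Lemma 4.1, Step 3 is well defined, (4.16) holds, and (4.1) holds for $k+1$ with $B^+>0$. The new points are convex combinations of points of $\Omega$.

To prove (4.18) for $k+1$, note that $B^+=\hat B-\omega q\ge\frac13\hat B+\frac23\hat\Phi$. Concavity of the square root gives

$$\sqrt{\hat\Phi}+\tfrac12\sqrt{\hat B}\le\tfrac32\sqrt{B^+}.$$

Since $\mu_{\lambda'}\le1$, the function $\sqrt{\Phi_{\lambda'}}$ is Lipschitz continuous in its first argument with constant $1/2$. By (4.7),

$$\sqrt{\Phi_{\lambda'}(x^+,u^+;z^+,w^+)}\le\sqrt{\hat\Phi}+\tfrac12\Big(\sqrt{\hat B}-\sqrt{B^+}\Big)\le\sqrt{B^+}.$$

This completes the induction. Finally, (4.17) follows from $\lambda_k\ge\frac16\sum_{j<k}\alpha_j$ and $\sigma\alpha_j\ge c$. □

If the method stops, then $u^k$ is a solution by (3.1). The other case is covered by the following corollary.

**Corollary 4.5.** *Under the assumptions of Theorem* 4.4, *suppose that the method does not stop. Let $r_k=\|u^k-\tilde u^k\|$ and $R=\operatorname{dist}(x^0,\Omega^*)$. Then*

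$$c\sum_{k=0}^\infty\Big(1+\frac{ck}{720}\Big)r_k^2\le\sum_{k=0}^\infty\Big(1+\frac{ck}{720}\Big)q_k\le4R^2 \tag{4.19}$$

*and*

$$\min_{k<N}r_k\le R\min\Big\{\frac2{\sqrt{cN}},\ \frac{76}{cN}\Big\},\qquad\forall N\ge1. \tag{4.20}$$

*Moreover, $\min_{k<N}r_k=o(1/N)$, and $\{x^k\}$ and $\{u^k\}$ converge to the same solution.*

*Proof.* Summing (4.16) and using (3.8) gives (4.19). Since $c\le1$, the first $N$ weights in (4.19) add up to at least $\max\{N,cN^2/1440\}$. This proves (4.20).

Let $m=\lfloor N/2\rfloor$. Since $\sum_kkr_k^2<\infty$,

$$\sum_{k=m}^{N-1}r_k\le\Big(\sum_{k\ge m}kr_k^2\Big)^{1/2}\Big(\sum_{k=m}^{N-1}\frac1k\Big)^{1/2}\to0\qquad(N\to\infty). \tag{4.21}$$

Hence $\min_{k<N}r_k=o(1/N)$.

The numbers $\Delta_k=\|x^k-u^k\|$ are bounded, by (4.1) and (4.16). From (4.4), (4.5) and $\|u^k-v^k\|\le2r_k$, we get

$$\Delta_{k+1}\le\frac{\Delta_k+2r_k}{1+\alpha_k/\lambda_k}.$$

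By (3.8), $\sigma\lambda_k\le3+k/6$, so $\alpha_k/\lambda_k\ge6c/(k+18)$. For $N\ge9$ this gives $\prod_{k=m}^{N-1}(1+\alpha_k/\lambda_k)\ge1+c$, and therefore

$$\Delta_N\le\frac{\Delta_m}{1+c}+2\sum_{k=m}^{N-1}r_k.$$

Taking upper limits and using (4.21), we obtain $\Delta_k\to0$.

Since also $r_k\to0$, condition (3.1) and the continuity of $e$ show that every cluster point of $\{x^k\}$ is a solution. Applying (4.16) to one such point gives convergence of $\{x^k\}$, and hence of $\{u^k\}$. □

## 5 Lower Bounds for the Framework

In this section a *method* is a deterministic rule that starts from $x^0=0$ and learns about the problem only through one prediction per iteration. The prediction points $u^0,u^1,\dots$ may depend in any way on earlier predictions. We use the resisting oracle technique of [15] and a shift operator similar to the one in [16]. The dependence on $K/\tau$ comes from a perturbation of the exact proximal step.

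**Theorem 5.1.** *Let $K\ge\tau>0$, $\kappa=K/\tau$, $R>0$ and $N\ge1$. For every method, there are an affine monotone mapping $F$ on $\Omega=\Re^{3N+1}$ and a prediction rule satisfying Definition* 3.1 *with constants $K$, $\tau$ and $c_0=1/K$, such that $\operatorname{dist}(0,\Omega^*)=R$ and*

$$\|u^k-\tilde u^k\|^2\ge\frac{R^2}{128}\min\Big\{\frac{\kappa^2}N,\ \frac{\kappa^4}{N^2}\Big\},\qquad k=0,\dots,N-1. \tag{5.1}$$

*Proof.* Multiplying $F,d_1,d_2,\varphi$ by a common positive number multiplies $K$ and $\tau$ by that number. We may therefore take $K=1/\kappa$ and $\tau=1/\kappa^2$.

*The mapping.* Let $m=2N$ and $b=R/\sqrt m$. Let $e_1,\dots,e_m$ be the unit vectors of $\Re^m$, and put $\mathbf 1_j=e_1+\dots+e_j$. Define $Se_i=e_{i+1}$ for $i<m$ and $Se_m=0$. For $\xi\in\Re^m$, set

$$y(\xi)=\tfrac12(\xi+S\xi+be_1),\qquad g(\xi)=\tfrac12(\xi-S\xi-be_1).$$

Then

$$y(\xi)+g(\xi)=\xi,\qquad\mathbf 1_j^Tg(\xi)=\tfrac12(\xi_j-b). \tag{5.2}$$

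The map $y$ is an affine bijection. The affine map $G=g\circ y^{-1}$ is monotone because $\|S\|\le1$, and its only zero is $b\mathbf 1_m$. For a $3N\times m$ matrix $V$ with orthonormal columns, define

$$F(p,\zeta)=(VG(V^Tp),\,0),\qquad(p,\zeta)\in\Re^{3N}\times\Re.$$

This mapping is affine and monotone, and $\operatorname{dist}(0,\Omega^*)=b\sqrt m=R$.

*The prediction.* Put $\delta=\frac b8\min\{1,\kappa^2/m\}$ if $\kappa\ge2$, and $\delta=0$ otherwise. Given $u=(p,\zeta)$, let $\eta=V^Tp$. If $\eta$ has a zero coordinate, let $j$ be the first such index and set $\xi=\eta+\delta\mathbf 1_j$. Otherwise set $\xi=\eta$. Define

$$\tilde p=p+V(y(\xi)-\eta),\qquad d_1=d_2=(Vg(\xi),0),\qquad\varphi=(p-\tilde p)^TVg(\xi).$$

If $\xi=\eta$, then $\|p-\tilde p\|^2=\varphi=\|g(\xi)\|^2$. If $\xi\ne\eta$, then $\kappa\ge2$ and $p-\tilde p=V(g(\xi)-\delta\mathbf 1_j)$. In this case (5.2) gives

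$$\varphi=\|g(\xi)\|^2+\tfrac12\delta(b-\delta)\ge\|g(\xi)\|^2+\tfrac14\delta b \tag{5.3}$$

and

$$\|p-\tilde p\|^2\le2\varphi+\delta^2m\le2\varphi+\tfrac18\kappa^2\delta b\le\big(2+\tfrac12\kappa^2\big)\varphi\le\kappa^2\varphi.$$

In both cases there is a unique $\tilde\zeta\ge\zeta$ for which $\tilde u=(\tilde p,\tilde\zeta)$ satisfies

$$\|u-\tilde u\|^2=\kappa^2\varphi. \tag{5.4}$$

We have $d_1=d_2=F(\tilde u)$ and $\varphi=(u-\tilde u)^Td_1\ge\|d_1\|^2$. Hence (3.2a) is trivial, (3.2c) is monotonicity, and (3.2b) and (3.2d) follow from (5.4).

Whenever $\eta$ has a zero coordinate,

$$\varphi\ge\frac{b^2}{32}\min\Big\{1,\frac{\kappa^2}m\Big\}. \tag{5.5}$$

For $\kappa\ge2$ this follows from (5.3). For $\kappa<2$ it follows from (5.2), which gives $\varphi=\|g(\eta)\|^2\ge b^2/(4m)$. Consequently, $u=\tilde u$ holds exactly when $\eta=b\mathbf 1_m$, that is, when $u\in\Omega^*$. Since also $\|e(\tilde u)\|=\|d_1\|\le K\|u-\tilde u\|$, condition (3.1) holds.

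*The choice of $V$.* When the method selects $u^k=(p^k,\zeta^k)$, choose columns $2k+1$ and $2k+2$ of $V$ orthonormal, and orthogonal to $p^0,\dots,p^k$ and to the earlier columns. This is possible because $3k+3\le3N$.

For the final matrix $V$, the vector $V^Tp^k$ vanishes beyond its first $2k$ coordinates. Hence $j\le2k+1$, and the prediction at $u^k$ involves only the first $2k+2$ columns, which have already been chosen. The construction is therefore consistent, and (5.5) holds at every $u^k$. Combining it with (5.4) gives (5.1). □

**Corollary 5.2.** *Let $\gamma=1$, so that $c=\kappa^{-2}$ and $q_k=\varphi^2/\|d_1\|^2$ at $u^k$. Suppose that a method guarantees*

$$\|x^{k+1}-u^*\|^2\le\|x^k-u^*\|^2-M_kq_k,\qquad\forall u^*\in\Omega^*,$$

*for all problems, dimensions and predictions with constants $K,\tau$, where the numbers $M_k\ge0$ depend only on $k$, $K$ and $\tau$. Then*

$$\frac1N\sum_{k<N}M_k\le128\max\{1,cN\},\qquad\forall N\ge1.$$

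*Proof.* On the problem of Theorem 5.1, we have $\sum_{k<N}M_kq_k\le R^2$. Now use $q_k\ge c\|u^k-\tilde u^k\|^2$ and (5.1). □

Thus, for $\gamma=1$, the average of the factors in (4.17) and the bound (4.20) are optimal up to absolute constants, jointly in $N$ and $K/\tau$.

**Remark 5.3.** A simpler example shows that (3.2c) cannot be weakened to (3.3) in this model. Let $V$ be a $2N\times N$ matrix with orthonormal columns $V_i$. Put $b=R/\sqrt N$, $\Omega=\Re^{2N}$ and $F(u)=V(V^Tu-b\mathbf 1_N)/\sqrt N$. Let $j$ be the first index that maximizes $|V_j^Tu-b|$, and set

$$d_1=d_2=u-\tilde u=(V_j^Tu-b)V_j,\qquad\varphi=\|u-\tilde u\|^2.$$

Then (3.1), (3.2a), (3.2b) and (3.2d) hold with $c_0=K=\tau=1$, and both sides of (3.3) are zero.

Choose $V_{k+1}$ orthogonal to $u^0,\dots,u^k$ and to the earlier columns. At $u^k$ we then have $j\le k+1$, so the construction is consistent. For $\gamma=1$ we also have $q_k\ge b^2=R^2/N$. Hence $\sum_{k<N}M_k\le N$: under (3.3) alone, the factor $1$ in (1.2) cannot be improved on average.

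## 6 Relations to Existing Methods

We now verify (3.2c) for the examples of [8]. The other conditions were checked there.

### 6.1 Linear Variational Inequalities

Let $F(u)=Mu+b$, where $M$ is positive semidefinite but need not be symmetric. The prediction of [8, Section 6.1] is $\tilde u=P_\Omega[u-F(u)]$ with

$$d_1=(I+M^T)(u-\tilde u),\qquad d_2=M^T(u-\tilde u)+F(u),\qquad\varphi=\|u-\tilde u\|^2.$$

For every $z\in\Omega$,

$$(\tilde u-z)^T(d_2-F(z))=(u-z)^TM(u-z)-(u-\tilde u)^TM(u-\tilde u).$$

The first term on the right is nonnegative, and $-(u-\tilde u)^TM(u-\tilde u)=\varphi-(u-\tilde u)^Td_1$. So (3.2c) holds. The constants are $\tau=1$ and $K=\|I+M^T\|$.

### 6.2 Nonlinear Variational Inequalities

Condition (3.2c) follows from the monotonicity of $F$ whenever

$$d_2=F(\tilde u),\qquad\varphi=(u-\tilde u)^Td_1. \tag{6.1}$$

In [8, Section 6.2], $\tilde u=P_\Omega[u-\beta F(u)]$, where $\beta\|F(u)-F(\tilde u)\|\le\nu\|u-\tilde u\|$ and $\nu\in(0,1)$. Divide the directions and the function $\varphi$ given there by $\beta$. With the step size (3.7), this changes neither $v$ nor $q$. We obtain (6.1) with

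$$d_1=\beta^{-1}(u-\tilde u)-F(u)+F(\tilde u).$$

If $\beta$ stays in an interval $[\beta_1,\beta_2]\subset(0,\infty)$, we may take $\tau=(1-\nu)/\beta_2$ and $K=(1+\nu)/\beta_1$.

The same constants serve, with (6.1), for any pair $(\tilde u,d_1)\in\mathcal G$ such that

$$\|\beta d_1+\tilde u-u\|\le\nu\|u-\tilde u\|.$$

Here (3.2a) follows from (2.3), and it gives $\|e(\tilde u)\|\le\|d_1\|$. If $u\in\Omega^*$, monotonicity gives $\varphi\le0$, so $\tilde u=u$. Hence (3.1) holds as well. Theorem 4.4 thus covers proximal steps with any fixed relative error $\nu<1$, without Lipschitz continuity of $F$.

### 6.3 Structured Variational Inequalities

In [8, Section 7], $u=(u_1,u_2,u_3)\in\mathcal X\times\mathcal Y\times\Re^m$ and

$$F(u)=\big(f(u_1)-A_1^Tu_3,\ \ g(u_2)-A_2^Tu_3,\ \ A_1u_1+A_2u_2-b\big).$$

Let $\zeta=A_2(u_2-\tilde u_2)$. Formulas (7.18)–(7.20) of [8] give

$$d_2=F(\tilde u)+(A_1^T\zeta,A_2^T\zeta,0),\qquad\varphi=(u_3-\tilde u_3)^T\zeta+(u-\tilde u)^Td_1,$$

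and the third blocks of $d_1$ and $d_2$ both equal $u_3-\tilde u_3$.

Take $\hat u=\tilde u-(0,0,\zeta)$ as the test vector, and keep $d_1$, $d_2$ and $\varphi$. The correction and its profit are unchanged. Now $d_2=F(\hat u)$ and $\varphi=(u-\hat u)^Td_1$, so (6.1) holds, and with it (3.2c).

Condition (3.2a) persists, because the third block is unconstrained and the third block of $d_2-d_1$ is zero. It yields $\|e(\hat u)\|\le\|d_1\|$. Each of $\|u-\hat u\|$ and $\|u-\tilde u\|$ is at most $1+\|A_2\|$ times the other. Hence (3.1), (3.2b) and (3.2d) hold with adjusted constants, and Theorem 4.4 applies.

## 7 Conclusion

Under the global condition (3.2c), the profit of a contraction step can be multiplied by a factor of order $1+ck$ in every iteration. This needs no additional prediction or projection, and Fejér monotonicity is preserved. For $\gamma=1$, no deterministic method based only on predictions can guarantee a dimension-free factor of larger average order. The resulting $o(1/N)$ rate concerns the best prediction point. For the last prediction point, (4.19) gives only $o(N^{-1/2})$.

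## References

[1] J.K. Alcala, Y.T. Chow and M. Sunkula, Moving anchor extragradient methods for smooth structured minimax problems, arXiv preprint, 2023.

[2] M.M. Alves, R.D.C. Monteiro and B.F. Svaiter, Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds, *SIAM J. Optim.* 26 (2016) 2730–2743.

[3] R.I. Boţ and D.-K. Nguyen, Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, *SIAM J. Numer. Anal.* 61 (2023) 2813–2843.

[4] X.J. Cai, G.Y. Gu and B.S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Comput. Optim. Appl.* 57 (2014) 339–363.

[5] Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, in *Proc. ICML*, 2024.

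[6] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967) 957–961.

[7] B.S. He, L.Z. Liao and X. Wang, Proximal-like contraction methods for monotone variational inequalities in a unified framework I: Effective quadruplet and primary methods, *Comput. Optim. Appl.* 51 (2012) 649–679.

[8] B.S. He and M.-H. Xu, A general framework of contraction methods for monotone variational inequalities, *Pac. J. Optim.* 4 (2008) 195–212.

[9] R. Jiang and T. Yoon, Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212, 2026.

[10] D. Kim, Accelerated proximal point method for maximally monotone operators, *Math. Program.* 190 (2021) 57–87.

[11] S. Lee and D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, in *Proc. NeurIPS*, 2021.

[12] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021) 405–418.

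[13] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[14] R.D.C. Monteiro and B.F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM J. Optim.* 20 (2010) 2755–2787.

[15] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] J. Park and E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in *Proc. ICML*, 2022.

[17] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970) 75–88.

[18] M. Sedlmayer, D.-K. Nguyen and R.I. Boţ, A fast optimistic method for monotone variational inequalities, arXiv:2307.11281, 2023.

[19] M.V. Solodov and B.F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999) 323–345.

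[20] L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh, An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem, arXiv:2610.05742, 2026.

[21] T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, in *Proc. ICML*, 2021.

[22] T. Yoon and E.K. Ryu, Accelerated minimax algorithms flock together, arXiv:2205.11093, 2022.
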